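# Canonical Context-Free Grammars from MSI-JSI-Primes: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

A strong learner for context-free grammars must converge to one particular grammar for each language, and so needs a canonical grammar to aim at. Clark (2015) builds such a grammar from certain primes of the syntactic concept lattice, and his main theorem states that it generates the intended language. We give a shorter proof of this theorem. Instead of deriving each string from a given nonterminal, we derive it from some sequence of nonterminals that denotes the same set. One induction then replaces three separate arguments, and primality is not needed. This also removes a gap in the original proof.

## 1 Introduction

This paper concerns the correctness of a canonical grammar proposed for the strong learning of context-free grammars. The approach begins with (Clark, 2013), where the nonterminals are prime congruence classes of a substitutable language; (Kuriyama, 2026) develops it for congruences refined by a finite monoid. In (Clark, 2015) the nonterminals are closed sets of strings, which may overlap, include one another and contain the empty string. Theorem 1 of that paper states that the resulting grammar $\mathcal{G}_{\mathrm{MJ}}(L)$ generates $L$, for every $L$ in a class $\mathfrak{L}_{\mathrm{MJ}}$.

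The only earlier proof we know of is the original one. It sets out to show that each nonterminal $X$ derives every string in the set $X$. This takes a substitution lemma and three minimal counterexample arguments, for the empty string, for letters and for longer strings, followed by further cases for the start symbol. The delicate point is that a product of nonterminals must be *properly* contained in $X$ to yield a production for $X$. Primality is invoked to exclude equality.

We do not try to exclude it. The productions cannot distinguish two sequences of nonterminals with the same product, so a sequence whose product equals $X$ will serve wherever $X$ does. Equality then becomes the base case of the induction. We keep two ideas from (Clark, 2015): the substitution argument of its Lemma 11, and the ordering by length and inclusion of its Lemma 12. Everything we use is proved here.

Sections 2 and 3 give the definitions, and Section 4 contains the whole proof. Section 5 shows by an example that primality does not exclude equality, and we close with some discussion.

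## 2 Preliminaries

### 2.1 Strings, Contexts and Grammars

Let $\Sigma$ be a finite alphabet and $\lambda$ the empty string. The concatenation of two sets of strings is $M \cdot N$. A context is a pair of strings, written $l \Box r$, and $lMr$ stands for $\{lwr \mid w \in M\}$.

For a context-free grammar $G$ with start symbol $S$, we write $\Rightarrow^*$ for derivation and $\mathcal{L}(G,N)$ for the set of terminal strings derived from $N$. We put $\mathcal{L}(G) = \mathcal{L}(G,S)$.

### 2.2 The Syntactic Concept Lattice

Fix a language $L$. For a set of strings $M$ and a set of contexts $C$, let

$$M^{\triangleright} = \{l \Box r \mid lMr \subseteq L\}, \qquad C^{\triangleleft} = \{w \mid lwr \in L \text{ for all } l \Box r \in C\}.$$

A set of strings $X$ is *closed* if $X = X^{\triangleright\triangleleft}$. The closed sets form the syntactic concept lattice of $L$. A closed set $X$ is

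- *meet-semi-irreducible* (MSI) if $X = \{l \Box r\}^{\triangleleft}$ for some context $l \Box r$;
- *join-semi-irreducible* (JSI) if $X = \{v\}^{\triangleright\triangleleft}$ for some string $v$, which we call a *generator* of $X$;
- *prime* if $X = Y \cdot Z$, with $Y$ and $Z$ closed, forces $Y = X$ or $Z = X$.

The language $L = \{\lambda \Box \lambda\}^{\triangleleft}$ is itself MSI. If $v$ is a generator of $X$, then directly from the definitions $v \in X$, and for all strings $l, r$,

$$lvr \in L \quad\text{implies}\quad lXr \subseteq L. \tag{1}$$

## 3 Grammar based on MSI-JSI-primes

The definitions in this section are Definitions 5 and 10–13 of (Clark, 2015). Let $V$ consist of the primes that are both MSI and JSI, other than $\{\lambda\}^{\triangleright\triangleleft}$.[^1] The *value* of a sequence $\alpha = A_1 \dots A_n \in V^+$ is the set of strings $\bar\alpha = A_1 \cdot \ldots \cdot A_n$. Put

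$$\Gamma(X) = \{\alpha \in V^+ \mid \bar\alpha \subsetneq X\}, \qquad \Delta(L) = \{\alpha \in V^+ \mid \bar\alpha \subseteq L\}.$$

For $\Gamma \subseteq V^+$, let $\max\Gamma$ be the set of those $\alpha \in \Gamma$ for which no $\beta \in \Gamma$ has $\bar\alpha \subsetneq \bar\beta$.[^2] We call $\Gamma$ *finitely Noetherian* if $\max\Gamma$ is finite and each $\alpha \in \Gamma$ has $\bar\alpha \subseteq \bar\beta$ for some $\beta \in \max\Gamma$.

**Definition 1.** *A language $L$ belongs to $\mathfrak{L}_{\mathrm{MJ}}$ if the following conditions hold.*

1. *$L \neq \emptyset$ and $\lambda \notin L$.*
2. *$V$ is finite.*
3. *Whenever $lar \in L$ with $a \in \Sigma$, some $X \in V$ has $a \in X$ and $lXr \subseteq L$.*
4. *$\Gamma(X)$ is finitely Noetherian for each $X \in V$.*
5. *$\Delta(L)$ is finitely Noetherian.*

**Definition 2.** *For $L \in \mathfrak{L}_{\mathrm{MJ}}$, the grammar $\mathcal{G}_{\mathrm{MJ}}(L)$ has nonterminals $V \cup \{S\}$, where $S$ is a new start symbol, and three sets of productions:*

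- *$P_L$ contains $X \to a$ when $a \in \Sigma \cup \{\lambda\}$ and $X$ is minimal under inclusion among the members of $V$ containing $a$;*
- *$P_B$ contains $X \to \alpha$ when $X \in V$ and $\alpha \in \max\Gamma(X)$;*
- *$P_S$ contains $S \to \alpha$ when $\alpha \in \max\Delta(L)$.*

The grammar is finite by Conditions 2, 4 and 5.

## 4 Correctness of the grammar

Fix $L \in \mathfrak{L}_{\mathrm{MJ}}$. We start with two observations about $\mathcal{G}_{\mathrm{MJ}}(L)$. First, extend values to all sentential forms by giving $S$ the value $L$ and each terminal string $w$ the value $\{w\}$. No production enlarges the value, so

$$\alpha \Rightarrow^* w \quad\text{implies}\quad w \in \bar\alpha. \tag{2}$$

Second, membership in $\max\Gamma(X)$ or $\max\Delta(L)$ depends only on the value of a sequence. Hence for $\beta, \gamma \in V^+$,

$$\text{if } N \to \beta \text{ is a production and } \bar\gamma = \bar\beta, \text{ then } N \to \gamma \text{ is a production.} \tag{3}$$

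The first lemma uses $P_L$ to derive a string from a sequence whose value lies inside a given set. The second uses $P_B$ to turn inclusion into equality.

**Lemma 1.** *If $M \in V \cup \{L\}$ and $w \in M$, then some $\alpha \in V^+$ has $\alpha \Rightarrow^* w$ and $\bar\alpha \subseteq M$.*

*Proof.* Since $V$ is finite, any member of $V$ that contains $a \in \Sigma \cup \{\lambda\}$ can be shrunk to a minimal such member $A$, and then $A \to a$ is a production. This settles the case $w = \lambda$, where $M \in V$ by Condition 1.

Otherwise let $w = a_1 \dots a_n$ and $M = \{l \Box r\}^{\triangleleft}$. Starting from $lwr \in L$, we replace each letter $a_i$ in turn by a string $v_i$, without leaving $L$. At step $i$, Condition 3 gives $A_i \in V$ with $a_i \in A_i$ and

$$l\, v_1 \dots v_{i-1}\, A_i\, a_{i+1} \dots a_n\, r \subseteq L.$$

Shrink $A_i$ so that $A_i \to a_i$ is a production, and then let $v_i$ be a generator of $A_i$. We end with $l v_1 \dots v_n r \in L$. By (1), each $v_i$ in turn can now be replaced by any element of $A_i$ without leaving $L$. So $\alpha = A_1 \dots A_n$ has $\bar\alpha \subseteq M$, and it derives $w$. □

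**Lemma 2.** *If $\beta \in V^+$ and $w \in \bar\beta$, then some $\gamma \in V^+$ has $\gamma \Rightarrow^* w$ and $\bar\gamma = \bar\beta$.*

*Proof.* We can split $w$ among the symbols of $\beta$ and concatenate the sequences found for the pieces, so it suffices to treat a single symbol $\beta = X$. We use induction on $|w|$ and, for equal lengths, on $X$ in the finite order $(V, \subseteq)$.

Take $\alpha$ from Lemma 1 with $M = X$. If $\bar\alpha = X$, then $\gamma = \alpha$ will do. Otherwise $\alpha \in \Gamma(X)$, so by (2) and Condition 4 there is a production $X \to B_1 \dots B_k$ in $P_B$ with

$$w \in \bar\alpha \subseteq B_1 \cdot \ldots \cdot B_k \subsetneq X.$$

Write $w = w_1 \dots w_k$ with $w_i \in B_i$. If some $w_i$ is as long as $w$, then all the other $B_j$ contain $\lambda$, and so $B_i \subseteq B_1 \cdot \ldots \cdot B_k \subsetneq X$. The inductive hypothesis therefore applies for every $i$, giving $\gamma_i \Rightarrow^* w_i$ with $\bar\gamma_i = B_i$. By (3), $X \to \gamma_1 \dots \gamma_k$ is a production. Thus $X \Rightarrow^* w$, and $\gamma = X$ will do. □

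**Theorem 1** (Clark, 2015). *If $L \in \mathfrak{L}_{\mathrm{MJ}}$, then $\mathcal{L}(\mathcal{G}_{\mathrm{MJ}}(L)) = L$.*

*Proof.* By (2), every string derived from $S$ is in $L$. Conversely, let $w \in L$. By Lemma 1 and (2), $w \in \bar\alpha$ for some $\alpha \in \Delta(L)$, so Condition 5 gives a production $S \to \beta$ with $w \in \bar\beta$. Take $\gamma$ from Lemma 2. By (3), $S \Rightarrow \gamma \Rightarrow^* w$. □

## 5 Example

A small example explains why Lemma 2 allows $\gamma$ to differ from $\beta$. Let $\Sigma = \{a,b\}$ and $L = ab^*$. The sets defined by a single context are $X = ab^*$, $B = b^*$, $\{\lambda\}$ and $\emptyset$, and the only other closed set is $\Sigma^*$. The sets $X$ and $B$ have generators $a$ and $b$, and inspection of the five closed sets shows that both are prime. So $V = \{X, B\}$, and Conditions 1–3 hold.

The sequences whose value lies inside $X$ are the $XB^k$ with $k \geq 0$, and all have value exactly $X$. Likewise every sequence whose value lies inside $B$ has value exactly $B$. Thus $\Gamma(X) = \Gamma(B) = \emptyset$, and Condition 4 holds too. The only productions that Definition 2 prescribes for $X$ and $B$ are

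$$X \to a, \qquad B \to b, \qquad B \to \lambda.$$

So $X$ does not derive $ab$, although the sequence $XB$, which has the same value, does.

The proof of Lemma 12 in (Clark, 2015) infers from the primality of $X$ that a product of two or more nonterminals contained in $X$ is a proper subset of $X$. The equation $X = X \cdot B$ shows that this does not follow. The language $ab^*$ is not a counterexample to that lemma or to the theorem, because $\max\Delta(L)$ is infinite and so Condition 5 fails. But the published proof of the lemma makes no use of Condition 5, and so it is incomplete.

## 6 Discussion and Conclusion

Section 4 uses neither primality nor the finiteness of the sets of maximal elements. It applies to any finite family $V$ of sets that are MSI and JSI, provided that Conditions 1 and 3 hold and every element of each $\Gamma(X)$ and of $\Delta(L)$ lies below a maximal one. The set of productions may then be infinite, as with $S \to XB^k$ in the example.

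The two unused hypotheses have a separate consequence, which the theorem does not need. They ensure that every nonterminal of $V$ that can take part in a derivation from $S$ generates exactly the set it names.

**Corollary 1.** *Let $L \in \mathfrak{L}_{\mathrm{MJ}}$ and $G = \mathcal{G}_{\mathrm{MJ}}(L)$. If $X \in V$ occurs on the right hand side of a production, then $\mathcal{L}(G,X) = X$.*

*Proof.* By (2) and Lemma 2, it suffices to show that no sequence $A\delta$ with $A \in V$ and $\delta \in V^+$ has value $X$. Suppose one does. Write $X = \{l \Box r\}^{\triangleleft}$, and let $Z$ be the closed set $\bar\delta^{\triangleright\triangleleft}$. For each $u \in A$ we have $lu\bar\delta r \subseteq L$, hence $luZr \subseteq L$. So $X = A \cdot \bar\delta \subseteq A \cdot Z \subseteq X$, and primality gives $A = X$ or $Z = X$. Then one of the sequences $X\delta$ and $AX$ has value $X$. Substituting it repeatedly for $X$ in a right hand side gives infinitely many productions by (3), which is impossible since $G$ is finite. □

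The correctness of the grammar thus rests on two facts: a generator can stand in for its whole set, and the productions in $P_B$ and $P_S$ depend only on values. Primality serves to choose the nonterminals, and other canonical choices that meet the conditions above would be covered by the same proof.

[^1]: Clark also removes $\Sigma^*$ when it has no contexts, and the least closed set when it is empty. In those cases the first is not MSI and the second is not JSI, so $V$ is the same.

[^2]: For his other construction (his Definition 6), Clark requires of a maximal $\alpha$ that $\bar\alpha \subseteq \bar\beta$ imply $\alpha = \beta$. If every element of $\Gamma$ lies below a maximal element in this stricter sense, then the two notions agree on $\Gamma$. Our proof therefore covers that reading as well.
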